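# Pathwise Conversion of Stochastic Interpolants by One Product Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow or diffusion sampler depends on an *interpolation schedule*, which sets the proportions of noise and data at each time. Damsholt, Frellsen and Ditlevsen (2026) showed that sample paths under different schedules agree after a rescaling of space and a change of time, even when the sampler is stochastic. Their proof rests on a chain of conversion formulas for the drift. We give a short proof that needs none of these formulas: once the state is written as the weighted sum of its noise and data predictions, one use of the product rule turns one sampling equation into the other. The argument also shows that the converted equation is well posed, and it applies unchanged to learned models. We then treat *point mass schedules* by the same method, under fewer conditions on the schedule.

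## 1. Background

Flow and diffusion models draw samples from a data density $\rho_X$ on $\mathbb R^d$ by integrating a differential equation started from Gaussian noise. Many equations serve this purpose, and some are easier to integrate than others. It is therefore useful to know when two of them have the same paths up to a change of variables.

Damsholt et al. (2026) answer this question for the *stochastic interpolants* of Albergo et al. (2025). We recall their setting before listing our results.

### 1.1. Interpolants and their sampling equations

**Definition 1.1 (schedule and interpolant).** A *schedule* is a pair $\alpha,\beta\in C^1([0,1])$ with $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$ and $\dot\alpha_t<0<\dot\beta_t$ on $(0,1)$. Its *interpolant* is
$$I_t=\alpha_tZ+\beta_tX,$$
where $Z\sim\mathcal N(0,\mathbf I)$ and $X\sim\rho_X$ are independent.

We take $\mathbb E|X|<\infty$, as the next definition requires.

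**Definition 1.2.** Let $\rho(t,\cdot)$ be the density of $I_t$. The *noise predictor*, *data predictor* and *score* are
$$\eta_Z(t,x)=\mathbb E[Z\mid I_t=x],\qquad \eta_X(t,x)=\mathbb E[X\mid I_t=x],\qquad s(t,x)=\nabla\log\rho(t,x).$$
For a *diffusion scale* $\varepsilon_t\ge0$, the *drift* is $b^\varepsilon=\dot\alpha\,\eta_Z+\dot\beta\,\eta_X+\varepsilon s$.

The sampler is the stochastic differential equation (SDE)
$$dY_t=b^\varepsilon(t,Y_t)\,dt+\sqrt{2\varepsilon_t}\,dW_t, \tag{1}$$
where $W$ is a Wiener process. A solution on a compact interval is a continuous adapted process along which the drift is integrable and (1) holds in integral form. A solution on $(0,1]$ is a solution on every $[\delta,1]$ with $\delta>0$. The choice $\varepsilon\equiv0$ gives an ordinary differential equation (ODE).

We keep the standing hypothesis of Damsholt et al. (2026, Assumption 1.5).

**Assumption 1.3.** For schedules as in Definition 1.1, the density $\rho$ is positive, and $\rho,\eta_Z,\eta_X,s$ are $C^1$ in $t$ and $C^2$ in $x$. For non-negative $\varepsilon\in C^1([0,1])$, each initial condition gives exactly one solution of (1), and this solution is strong.

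The following known result explains why (1) generates data. We use it only in Section 5.

**Theorem 1.4 (Albergo et al., 2025, Corollary 18).** *Let $\varepsilon\in C^1([0,1])$ be non-negative, and let $Y$ solve (1) with $Y_0\sim\mathcal N(0,\mathbf I)$ independent of $W$. Then $Y_t$ has the law of $I_t$ for every $t\in[0,1]$.*

## 2. Contributions

1. In Theorem 4.3 we prove the pathwise conversion theorem of Damsholt et al. (2026, Theorem 5.5) directly from the definitions. The proof uses no Stein identity and no formula for converting drifts.
2. We prove it as an equivalence of equations, for every integrable diffusion scale. Existence and uniqueness for the converted equation follow, even when its diffusion scale is unbounded. Corollary 4.6 gives the same equivalence for an arbitrary learned velocity.
3. In Theorem 5.2 we recover the extension to point mass schedules (their Theorem 6.3). We drop two of its conditions on the schedule and specify the sense in which the limits at $t=0$ exist.

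## 3. Related work

The principle that a schedule matters only through its signal-to-noise ratio and an overall scale appears in Kingma et al. (2021) and Karras et al. (2022). For ODE sampling, invariance of trajectories is shown by Lu et al. (2022, Appendix A), Shaul et al. (2023, Theorem 2.3), Liu (2024) and Lai et al. (2025, Section 6.3.3). Conversion formulas for the fields are also given by Chen et al. (2025, Proposition 3.1) and Becker et al. (2026, Proposition K.1).

For SDEs, Xue et al. (2023) solve samplers with adjustable noise in log signal-to-noise time. Benton et al. (2024, Appendix A) relate the Ornstein–Uhlenbeck process to stochastic localization by scaling and time change. Diffusions started from a point are studied by Chen and Vanden-Eijnden (2026). The closest work is Damsholt et al. (2026). The general pathwise statement is theirs, and theirs is the only earlier proof of it that we know.

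We borrow the idea of treating the state as a weighted sum of two predictions, and moving only the weights, from the DDIM sampler (Song et al., 2021) and the equivariant "natural Euler" samplers of Liu (2024). Our proof applies this idea in continuous time and in the presence of noise.

## 4. Inter-interpolant conversion

As in earlier work, we compare each schedule with the one used in flow matching. All proofs are in Appendix A.

**Definition 4.1 (linear interpolant).** Let $\bar I_u=(1-u)Z+uX$. Its predictors and score are $\bar\eta_Z,\bar\eta_X,\bar s$. Its drift is $\bar b^{\bar\varepsilon}=\bar\eta_X-\bar\eta_Z+\bar\varepsilon\bar s$, and its SDE is
$$d\bar Y_u=\bar b^{\bar\varepsilon}(u,\bar Y_u)\,du+\sqrt{2\bar\varepsilon_u}\,d\bar W_u. \tag{2}$$

Given a schedule, put $c_t=\alpha_t+\beta_t>0$ and $u_t=\beta_t/c_t$. Then $c_0=c_1=1$, and $c^2\dot u=\alpha\dot\beta-\dot\alpha\beta>0$ on $(0,1)$. Hence $t\mapsto u_t$ is an increasing $C^1$ bijection of $[0,1]$.

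**Definition 4.2.** The *converted diffusion scale* and *converted noise* are given by
$$\bar\varepsilon_{u_t}=\frac{\varepsilon_t}{c_t^2\dot u_t}\quad(0<t<1),\qquad\qquad \bar W_{u_t}=\int_0^t\sqrt{\dot u_r}\,dW_r\quad(0\le t\le 1).$$

Damsholt et al. write this scale as $\alpha\varepsilon/(\beta\varepsilon^*)$, where $\varepsilon^*=\alpha^2\dot\beta/\beta-\alpha\dot\alpha$. The two expressions agree because $\beta\varepsilon^*/\alpha=\alpha\dot\beta-\dot\alpha\beta$.

**Theorem 4.3 (pathwise conversion).** *Let $(\alpha,\beta)$ be a schedule and let $\varepsilon\ge0$ be integrable on $[0,1]$. Then $\bar W$ is a Wiener process. If two processes are related by*
$$Y_t=c_t\bar Y_{u_t},\qquad t\in[0,1], \tag{3}$$
*then $Y$ solves (1) if and only if $\bar Y$ solves (2).*

*Consequently, if (1) has a unique strong solution from $z\in\mathbb R^d$, as in Assumption 1.3, then so does (2). These two solutions satisfy (3) almost surely, and in particular $Y_1=\bar Y_1$.*

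The reason is that the state is $\eta_Z\alpha+\eta_X\beta$, while the transport part of its increment is $\eta_Z\,d\alpha+\eta_X\,d\beta$. Both have the same coefficients. By the product rule, dividing the state by $c$ therefore amounts to dividing the schedule by $c$, which gives $(1-u,u)$.

To convert between two arbitrary schedules, apply the theorem once in each direction.

**Remark 4.4.** Assumption 1.3 need not apply directly to (2). For $\alpha_t=1-t^2$, $\beta_t=t^2$ and $\varepsilon\equiv1$, the converted scale is $\bar\varepsilon_u=1/(2\sqrt u)$. Theorem 4.3 shows that (2) is well posed despite this singularity.

**Remark 4.5.** The proof of the equivalence works on any compact subinterval where $c>0$ and $\varepsilon$ is integrable. Monotonicity of the schedule enters only through $\dot u>0$. On $(0,1]$, the equivalence thus covers the non-integrable scale $\varepsilon^*$ and the schedules of Section 5.

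### 4.1. Converting a pretrained model

Let $v(u,y)$ be any measurable vector field, such as a learned or guided flow matching velocity. For $0<t<1$, $u=u_t$ and $y=x/c_t$, the usual plug-in predictors and score are
$$\hat\eta_Z(t,x)=y-u\,v(u,y),\qquad \hat\eta_X(t,x)=y+(1-u)\,v(u,y),\qquad \hat s(t,x)=-\frac{\hat\eta_Z(t,x)}{\alpha_t}. \tag{4}$$

**Corollary 4.6.** *The equivalence in Theorem 4.3 and Remark 4.5 remains true if the drifts of (1) and (2) are both built from (4), each with its own schedule and with the same $v$.*

Estimation error may therefore change the law being sampled, but it does not affect the conversion of continuous-time paths. For ODEs, this is the scale-time transformation of Shaul et al. (2023).

## 5. Point mass schedule

We next let the interpolant start at the origin. The functions $c$ and $u$ are defined as before for $t>0$.

**Definition 5.1.** A *point mass schedule* is a pair $\alpha,\beta\in C^1([0,1])$ such that

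1. $\alpha_0=\alpha_1=\beta_0=0$ and $\beta_1=1$;
2. $\alpha$, $\dot\beta$ and $\dot u$ are positive on $(0,1)$;
3. $\beta_t/\alpha_t\to0$ as $t\downarrow0$, so that $u$ extends continuously with $u_0=0$.

Damsholt et al. (2026, Definition 6.1) also require that $\alpha_t^2=O(\beta_t)$ and that $\dot u_t$ have a finite limit at $0$. We need neither condition.

**Theorem 5.2.** *Let $(\alpha,\beta)$ be a point mass schedule and let $\varepsilon\in C^1([0,1])$ be non-negative. All limits below are as $t\downarrow0$.*

1. *On a suitable filtered probability space, (1) has a solution $Y$ on $(0,1]$ with $\operatorname{Law}(Y_t)=\operatorname{Law}(I_t)$ for all $t$, and $Y_t\to0$ almost surely. It has the form $Y_t=c_t\bar Y_{u_t}$, where $\bar Y$ solves (2) on $(0,1]$.*
2. *Suppose that $\varepsilon_t/\alpha_t\to\ell<\infty$. Then $b^\varepsilon(t,c_ty)\to(\dot c_0-\ell)y$ for every $y\in\mathbb R^d$, and*
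$$\mathbb E\,\bigl|b^\varepsilon(t,Y_t)-(\dot c_0-\ell)\bar Y_{u_t}\bigr|\to0 .$$
*In particular, $b^\varepsilon(t,Y_t)$ converges in law to $(\dot c_0-\ell)Z$.*
3. *If $\int_0^1\varepsilon_t/c_t^2\,dt<\infty$, as for the ODE, then $\bar Y$ extends to a solution of (2) on $[0,1]$ with $\bar Y_0\sim\mathcal N(0,\mathbf I)$.*

**Remark 5.3.** Damsholt et al. write the initial drift as $(\dot c_0-\ell)\bar Y_0$ and describe it as defined in distribution. Part 2 makes this precise. In general, $\bar Y_0$ cannot be a pathwise limit.

To see this, take $X\sim\mathcal N(0,\mathbf I)$, $\beta_t=t^2/(t^2+(1-t)^2)$, $\alpha=\sqrt{\beta(1-\beta)}$ and $\varepsilon=\dot\beta/2$, as in their Example 7.4. The drift is $(\dot\beta/2-\varepsilon)x/\beta=0$, so $Y_t=B_{\beta_t}$ for a Wiener process $B$. Since $c_t\sim\sqrt{\beta_t}$, the law of the iterated logarithm shows that $Y_t/c_t$ is almost surely unbounded near $0$.

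## 6. Discussion

The original proof of Theorem 4.3 first uses Stein's identity to express the drift through the score (Proposition 4.2 there). It converts the score to the linear schedule and then inverts the first step to recover the linear drift. After simplification by identities for $\varepsilon^*$ (Proposition 5.2 and Lemma A.1), this gives a drift conversion formula (Proposition 5.4). That formula is finally matched against a separate computation of $d(c_t\bar Y_{u_t})$.

One could shorten this route by taking the velocity conversion from the ODE literature and adding the score term. One would still derive a correction $(\dot c/c)x$ for the field and then match it with the same correction for the path.

Our proof shares with these arguments the scaling of predictors and scores, the product rule and the change of time. It differs in its use of the standard identity $x=\alpha\eta_Z+\beta\eta_X$. The original proof uses this identity to eliminate a predictor. We keep both predictors and apply it along the path, so the correction term never appears and the drift needs no separate conversion. The proof of the equivalence also uses neither the Gaussianity of $Z$ nor its independence from $X$.

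All of this concerns exact solutions. Numerical solvers need not commute with (3), which is why a change of schedule can still reduce the cost of sampling.

## A. Proofs

### Proof of Theorem 4.3 (pathwise conversion)

*Change of space.* Evaluate $\eta_Z,\eta_X,s$ at $(t,Y_t)$ and consider
$$Y=\eta_Z\,\alpha+\eta_X\,\beta,\qquad\qquad dY=\eta_Z\,d\alpha+\eta_X\,d\beta+\varepsilon s\,dt+\sqrt{2\varepsilon}\,dW .$$
The first equation holds for every path, because $\mathbb E[I_t\mid I_t=x]=x$. The second is (1). Since $c$ is positive and $C^1$, the product rule $d(Y/c)=Y\,d(1/c)+dY/c$ shows that (1) is equivalent to
$$d\Bigl(\frac Yc\Bigr)=\eta_Z\,d\Bigl(\frac\alpha c\Bigr)+\eta_X\,d\Bigl(\frac\beta c\Bigr)+\frac{\varepsilon}{c^2}\,(cs)\,dt+\sqrt{\frac{2\varepsilon}{c^2}}\,dW. \tag{5}$$

Here $\alpha/c=1-u$ and $\beta/c=u$, so $I_t/c_t=\bar I_{u_t}$. Conditioning on $I_t=x$ is thus conditioning on $\bar I_{u_t}=x/c_t$, and $\bar I_{u_t}$ has density $y\mapsto c_t^d\rho(t,c_ty)$. Hence $\eta_Z,\eta_X,cs$ are the values of $\bar\eta_Z,\bar\eta_X,\bar s$ at $(u_t,\bar Y_{u_t})$. As $\varepsilon_t/c_t^2=\bar\varepsilon_{u_t}\dot u_t$, equation (5) reads
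$$d\bar Y_{u_t}=\bar b^{\bar\varepsilon}(u_t,\bar Y_{u_t})\,\dot u_t\,dt+\sqrt{2\bar\varepsilon_{u_t}}\,\sqrt{\dot u_t}\,dW_t. \tag{6}$$

*Change of time.* The process $\bar W$ is continuous and has independent centered Gaussian increments. The increment over $[u_r,u_t]$ has covariance $(u_t-u_r)\mathbf I$, so $\bar W$ is a Wiener process. Moreover,
$$\int_0^1f(u)\,d\bar W_u=\int_0^1f(u_t)\sqrt{\dot u_t}\,dW_t\qquad\text{for all }f\in L^2([0,1]).$$
Indeed, this holds by definition for indicators of intervals, and in each coordinate both sides are linear isometries in $f$.

The formula applies to $\sqrt{2\bar\varepsilon}$ restricted to any interval, since $\int\bar\varepsilon\,du=\int\varepsilon/c^2\,dt<\infty$. With the ordinary substitution $du=\dot u_t\,dt$ in the drift, it identifies the integral forms of (6) and (2). By continuity, they agree almost surely at all times simultaneously. This proves the equivalence.

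Finally, $dW_t=\dot u_t^{-1/2}\,d\bar W_{u_t}$, so $W_t$ and $\bar W_{u_t}$ generate the same completed filtration. Thus (3) is a bijection between solutions that preserves strong solutions. It also preserves initial and final values, because $c_0=c_1=1$. ∎

### Proof of Corollary 4.6

The preceding proof uses two properties of the fields. One is that $\alpha\eta_Z+\beta\eta_X=x$. The other is that $\eta_Z,\eta_X,cs$, as functions of $(u,y)=(u_t,x/c_t)$, do not depend on the schedule. For the fields (4), the first holds because $\alpha u=\beta(1-u)$. The second is visible in (4), since $c\hat s=-\hat\eta_Z/(1-u)$. ∎

### Proof of Theorem 5.2

Let $\varphi$ be the standard Gaussian density. For $0<t<1$,
$$\rho(t,x)=\alpha_t^{-d}\,\mathbb E\,\varphi\Bigl(\frac{x-\beta_tX}{\alpha_t}\Bigr),\qquad (\rho\,\eta_X)(t,x)=\alpha_t^{-d}\,\mathbb E\Bigl[X\varphi\Bigl(\frac{x-\beta_tX}{\alpha_t}\Bigr)\Bigr].$$
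Differentiating the first formula gives $s=-\eta_Z/\alpha$. Therefore
$$b^\varepsilon(t,x)=\mathbb E[D_t\mid I_t=x],\qquad D_t=\Bigl(\dot\alpha_t-\frac{\varepsilon_t}{\alpha_t}\Bigr)Z+\dot\beta_tX. \tag{7}$$
The same two formulas and dominated convergence show that $\nabla_xb^\varepsilon$ is continuous on $(0,1)\times\mathbb R^d$. The drift is thus locally Lipschitz in $x$, locally uniformly in $t$. Pathwise uniqueness for (1) follows on each $[\delta,1)$, and on $[\delta,1]$ by continuity of paths.

*Part 1: existence and conversion.* Fix $\delta\in(0,1)$. Choose a schedule $(1-w,w)$ in the sense of Definition 1.1 and a non-negative $\kappa\in C^1([0,1])$ such that $w=u$ and $\kappa=\varepsilon/c^2$ on $[\delta,1]$. By Assumption 1.3 and Theorem 1.4, the SDE with this schedule and diffusion scale has a solution with the marginals of $\bar I_{w_t}$. On $[\delta,1]$, that SDE is (6). Multiplying its solution by $c$ therefore gives a solution of (1) on $[\delta,1]$ with the marginals of $I_t$.

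Pathwise uniqueness implies that the initial law determines the law of a solution (Yamada–Watanabe; Karatzas and Shreve, 1991, Proposition 5.3.20). Apply this to the solution paired with its driving noise. It shows that the laws of $(Y_t,W_t-W_1)_{t\in[\delta,1]}$ are consistent as $\delta$ decreases, and Kolmogorov's extension theorem gives a continuous pair on $(0,1]$.

The second component is a Wiener process run backward from time $1$, so it has a limit at $0$. Subtracting this limit defines $W$ on $[0,1]$. The increments of $W$ after time $t$ are independent of $(Y_r,W_r-W_\delta)_{\delta\le r\le t}$ for every $\delta\in(0,t)$, and hence of the whole past of $(Y,W)$. So $Y$ solves (1) on $(0,1]$ with the required marginals. By Remark 4.5, $\bar Y_{u_t}=Y_t/c_t$ defines a solution of (2) on $(0,1]$.

*Part 1: continuity at zero.* Let $g(x)=\sqrt{1+|x|^2}$, so that $|\nabla g(x)|\le\min(1,|x|)$ and $0\le\Delta g\le d$. Since $Y_t$ has the law of $I_t$, equation (7) gives
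$$\mathbb E\bigl|\nabla g(Y_t)\cdot b^\varepsilon(t,Y_t)\bigr|\le\mathbb E\bigl[|\nabla g(I_t)|\,|D_t|\bigr]\le\mathbb E|\dot I_t|+\varepsilon_t\Bigl(d+\frac{\beta_t}{\alpha_t}\,\mathbb E|X|\,\mathbb E|Z|\Bigr).$$
The right side is bounded on $(0,\tfrac12]$. In Itô's formula for $g(Y_t)$, the $dt$ term is therefore almost surely integrable at $0$, and the $dW$ term has a bounded integrand. Hence $g(Y_t)$ converges almost surely as $t\downarrow0$. The limit is $1$, because $I_t\to0$ implies $Y_t\to0$ in probability. Thus $Y_t\to0$ almost surely.

*Part 2.* We have $\beta_t=o(\alpha_t)$ and $\alpha_t=O(t)$, so $\dot\beta_0=0$ and $\dot\alpha_0=\dot c_0$. By (7), continuity of the linear predictors in time, and $\bar\eta_Z(0,y)=y$,
$$b^\varepsilon(t,c_ty)=\Bigl(\dot\alpha_t-\frac{\varepsilon_t}{\alpha_t}\Bigr)\bar\eta_Z(u_t,y)+\dot\beta_t\,\bar\eta_X(u_t,y)\longrightarrow(\dot c_0-\ell)y .$$
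Also $D_t\to(\dot c_0-\ell)Z$ and $\bar I_{u_t}\to Z$ in $L^1$. Since $\bar I_{u_t}=I_t/c_t$, conditional Jensen's inequality gives
$$\mathbb E\bigl|b^\varepsilon(t,Y_t)-(\dot c_0-\ell)\bar Y_{u_t}\bigr|\le\mathbb E\bigl|D_t-(\dot c_0-\ell)\bar I_{u_t}\bigr|\longrightarrow0 .$$
Convergence in law follows because $\bar Y_{u_t}$ has the law of $\bar I_{u_t}$.

*Part 3.* The hypothesis says that $\bar\varepsilon$ is integrable. For $0<u\le\frac12$, the identity $\bar s=-\bar\eta_Z/(1-u)$ gives
$$\mathbb E|\bar b^{\bar\varepsilon}(u,\bar Y_u)|\le\mathbb E|X-Z|+2\bar\varepsilon_u\,\mathbb E|Z| .$$
Both integrals in (2) therefore converge almost surely at $0$, and $\bar Y$ extends to a solution on $[0,1]$. Its initial law is the limit of the laws of $\bar I_u$, which is $\mathcal N(0,\mathbf I)$. ∎
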